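# Statistical skews can be permanent: sharp limits on spurious reliance under cross-entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan, Andreassen and Neyshabur showed that a spurious correlation can mislead gradient descent even when the max-margin classifier ignores it. Under the exponential loss this effect fades: the spurious weight stays bounded while the invariant weights grow. We show that under the logistic loss it can last forever, even with unlimited, linearly separable data. We then ask how much the spurious feature may be amplified at test time before a classifier with small training loss can fail. If the feature agrees with the label with probability $p\ge 3/4$, the threshold for two classes is exactly $1/(2p-1)$. The threshold stays bounded as $p\downarrow 1/2$, although it is infinite at $p=1/2$. With three classes it is exactly $1$ for every $p>1/2$. There the spurious weight can grow like $t^{1/2-\varepsilon}$, and every amplification eventually causes almost all inputs to be misclassified.

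## 1 Introduction

A deployed classifier may meet a background that is brighter than any it saw in training. Whether it survives depends on how much weight it has put on the background, relative to the features that determine the label.

Nagarajan et al. (2021), henceforth NAN, study this ratio on *easy-to-learn tasks*. In these tasks, a linear function of the invariant features determines the label, and a two-valued spurious feature agrees with the label with probability $p$. NAN identify two causes of failure. A *geometric skew* tilts the max-margin classifier itself. A *statistical skew* slows the convergence of gradient descent to that classifier.

Their upper bound for statistical skews rests on one estimate. Without geometric skew, gradient flow on the exponential loss keeps the spurious contribution to the score below $\frac12\ln\frac p{1-p}$, on every dataset and at every time. The ratio of the spurious score to the invariant score therefore decays like $1/\ln t$. NAN use the exponential loss as a stand-in for the logistic loss, which they analyze on a four-point dataset. Their experiments also include multiclass tasks.

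**Our contributions.** We show how far this picture extends to the losses used in practice.

1. We construct a task with three invariant features on which the logistic loss drives the ratio to a positive constant (Theorem 1).
2. We prove a distribution-free bound for the logistic loss, whose robustness threshold is exact for $p\ge3/4$ (Theorem 2). For weaker correlations it is tight up to an absolute constant (Theorem 3).
3. We show that with three classes, no robustness beyond the training support can be guaranteed (Theorem 4).

The table gives the critical amplification $\sigma^\star$, defined in Section 3.

| Loss | Classes | Correlation | $\sigma^\star$ |
|---|---|---|---|
| exponential | any number | $1/2\le p<1$ | $\infty$ |
| logistic | 2 | $p=1/2$ | $\infty$ |
| logistic | 2 | $1/2<p<3/4$ | between $2$ and $\min\{190,\frac1{2p-1}\}$ |
| logistic | 2 | $3/4\le p<1$ | $\frac1{2p-1}$ |
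| cross-entropy | 3 | $1/2<p<1$ | $1$ |

## 2 Related work

**Spurious correlations.** Sagawa et al. (2020), Wald et al. (2023), Chaudhuri et al. (2023) and Puli et al. (2023) prove failures of linear classifiers on finite samples where the max-margin solution itself uses the spurious feature. Our tasks exclude this. Qiu et al. (2024) and LaBonte and Muthukumar (2026) study networks for which the invariant rule is nonlinear and harder to learn than the spurious one. Li (2026) analyzes ridge-logistic regression on the four-point task. To our knowledge, neither permanent statistical skews under cross-entropy nor the thresholds above were known.

**Logistic and exponential losses.** On a fixed finite separable dataset, both losses lead to the max-margin direction (Soudry et al., 2018; Ji and Telgarsky, 2018). Ji et al. (2020) ask for a finer comparison of the two. Wu et al. (2023) separate them at large step sizes, in favor of the logistic loss. Tarmoun et al. (2026) show that large steps can leave a spurious component at finite times. Our separation holds at infinitesimal step size and favors the exponential loss.

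Wang et al. (2022) make sample weights matter permanently by changing the right tail of the loss. Our effect comes from the linear left tail, which is usually valued for its tolerance of outliers (Friedman et al., 2000).

## 3 Easy-to-learn tasks without geometric skews

**Notations.** Write $q=1-p$ and $\rho=2p-1$. The logistic loss is $\ell(x)=\ln(1+e^{-x})$, and $\varphi(x)=-\ell'(x)=1/(1+e^x)$.

**Tasks.** A task with $K$ classes and correlation $p\in[1/2,1)$ is a distribution of $(x_{\rm inv},x_{\rm sp},y)$ with two properties.

- The vector $x_{\rm inv}\in\mathbb R^d$ is bounded, and some linear classifier on $x_{\rm inv}$ is strictly correct almost surely.
- The feature $x_{\rm sp}\in\{-B,B\}$ is independent of $x_{\rm inv}$ given $y$. Each class has a preferred sign, which $x_{\rm sp}$ takes with probability $p$. For $K=2$, the labels are $\pm1$ and the preferred sign is $y$.

Points with the preferred sign form the majority, and the rest form the minority. The invariant features have the same law in both. This is NAN's condition for the absence of geometric skew (their Theorem 4). The duplicated datasets in their binary experiments correspond to distributions with finite support.

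**Training.** A linear classifier $W$ follows the gradient flow $\dot W=-\nabla L(W)$ from $W(0)=0$, where $L$ is the expected loss. For $K=2$ we write
$$m=y\,w_{\rm inv}\cdot x_{\rm inv},\qquad w=Bw_{\rm sp}.$$
The logistic objective is then
$$L=\mathbb E\,[\,p\,\ell(m+w)+q\,\ell(m-w)\,].$$
We always have $w\ge0$, because $\dot w\ge0$ at $w=0$. If $p=1/2$, symmetry keeps all spurious weights at zero.

**Measuring failure.** NAN consider test-time shifts both inside and outside the training support of $x_{\rm sp}$. For $\sigma\ge1$, let $\mathrm{err}_\sigma(t)$ be the largest test error obtainable by replacing the law of $x_{\rm sp}$ given $y$ with any law on $[-\sigma B,\sigma B]$. Ties count as errors. For $K=2$,
$$\mathrm{err}_\sigma=\Pr[m\le\sigma w].$$
Thus a point with $m>0$ fails exactly when NAN's ratio $w/m$ reaches $1/\sigma$.

Fix the loss, $K$ and $p$. We call $\sigma$ *safe* if, for every $\varepsilon>0$, there is an $\eta>0$ such that $L(W(t))\le\eta$ implies $\mathrm{err}_\sigma(t)\le\varepsilon$ on every task and at every time. Let $\sigma^\star$ be the supremum of the safe values.

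The value $\sigma=1$ is always safe, since $\mathrm{err}_1\le L/(q\ln2)$. Also, $L(W(t))\to0$ on every task (Appendix A.1).

As a baseline, NAN's estimate extends to any number of classes. Let $f_j$ be the score of class $j$, and let $u_j$ be $B$ times its spurious weight.

**Proposition 1.** *Under the exponential loss $\sum_{j\ne y}e^{f_j-f_y}$, at all times*
$$\max_{i,j}|u_i-u_j|\le\frac{K-1}2\ln\frac pq .$$
*Hence $\sigma^\star=\infty$.*

## 4 Failure with two classes

Fix $0<r<\rho$ and $\delta\in(0,1)$. Let $B=1$, let $y$ be uniform, and let $x_{\rm inv}=yz$, with $z$ drawn independently as follows.

| Group | Probability | $z$ |
|---|---|---|
| bulk | $1-\delta$ | $(0,0,1)$ |
| rule | $\delta/2$ | $(1,\xi,0)$ |
| exceptions | $\delta/2$ | $(-r,\gamma,0)$ |

Here $\xi$ is uniform on $(0,1]$, and $\gamma\in(0,1]$ will have much less mass near zero than $\xi$. The vector $(0,1,1)$ separates the data. An intercept, if included, would stay at zero by symmetry. Write $w_{\rm inv}=(a,b,c)$.

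The intuition is as follows. Near the decision boundary, rule points outnumber exceptions, so $a$ grows and the hardest exceptions have margin near $-ra$. The logistic loss is nearly linear there. The majority and minority copies of these points therefore pull on $w$ in the ratio $p:q$, even when $w$ is large. Under the exponential loss this ratio would shrink by a factor $e^{2w}$.

If these exceptions have total gradient weight $H$, they push $w$ up with force $\rho H$. The rule points push back, but equilibrium in $a$ limits their force to $rH$. So $w$ rises until it is comparable to $a$. Meanwhile the bulk margin stays only about $\ln t$ ahead of $w$.

**Theorem 1 (a permanent statistical skew).** *For every $p\in(1/2,1)$ and $\delta\in(0,1)$, there is a task of this form on which, under the logistic loss, $w(t)=\Theta(\ln t)$ and every bulk point satisfies*
$$\lim_{t\to\infty}\frac{B\,w_{\rm sp}(t)}{|w_{\rm inv}(t)\cdot x_{\rm inv}|}=\omega_p>0 .$$
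*Moreover, $\omega_p\to1$ as $p\to1$.*

On this task, every $\sigma>1/\omega_p$ gives $\mathrm{err}_\sigma\ge1-\delta$ at all large times. Under the exponential loss, the same error tends to zero. The next result locates the worst case.

**Theorem 2 (the threshold).** *Consider the logistic loss with $K=2$ and $p\in(1/2,1)$.*

*(a) For every $\sigma>1/(2p-1)$ and $\delta\in(0,1)$, some task of the above form has*
$$\limsup_{t\to\infty}\mathrm{err}_\sigma(t)\ge1-\delta .$$

*(b) Let $r\in[1/2,1)$ satisfy $r>2p-1$, and let $1\le\sigma<1/r$. On every task and at every time,*
$$w\le\frac r{1-r}\ln\frac1L+O(1),\qquad \mathrm{err}_\sigma=O\Big(L^{\frac{1-\sigma r}{1-r}}\Big),$$
*with constants depending only on $p$ and $r$.*

*In particular, $\sigma^\star=1/(2p-1)$ for $p\ge3/4$.*

At $p=0.95$, for example, a 10% amplification is safe and a 12% amplification is not. Part (b) needs no assumption on the margin, the dimension or the scale of the features.

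It is natural to guess that $\sigma^\star=1/(2p-1)$ for every $p$, so that weak correlations are nearly harmless. This is false. The flow can reach a state in which a badly misclassified point raises $w$ and the other points offer almost no resistance.

**Theorem 3 (weak correlations).** *Under the logistic loss with $K=2$, we have $\sigma^\star\le190$ for every $p\in(1/2,1)$.*

## 5 Failure with three classes

With two classes, the spurious weight grows at most logarithmically. Indeed, $\|\nabla L\|=O(L)$ gives $1/L=O(1+t)$, so Theorem 2(b) gives $w=O(\ln t)$. Intuitively, the rule points that create the difficulty also resist the spurious feature.

A third class removes this resistance. Let classes 1 and 2 be *twins* with the same preferred sign $-1$, and let class 3 prefer $+1$. The rule points will be hard to classify only between the twins, where the spurious feature plays no role.

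Take $B=1$ and $x_{\rm inv}=(x_1,\dots,x_5,1)$, so the classifier has an intercept. Let $\tau$ be a uniform sign. For twins, $\tau=1$ means class 1 and $\tau=-1$ means class 2.

| Group | Probability | Label | $(x_1,\dots,x_5)$ |
|---|---|---|---|
| bulk | $1-\delta$ | twin $\tau$ | $(0,0,\tau,0,0)$ |
| rule | $\delta/3$ | twin $\tau$ | $(\tau\xi,\tau\xi^2,0,-1,0)$ |
| twin exceptions | $\delta/3$ | twin $\tau$ | $(0,\tau\gamma^2,0,0,-\gamma)$ |
| class-3 exceptions | $\delta/3$ | 3 | $(\tau,0,0,0,\gamma)$ |

The variables $\xi,\gamma\in(0,1]$ are independent of $\tau$, with $\Pr[\xi\le x]=x^\alpha$ and $\Pr[\gamma\le x]=x^k$. We take $0<\alpha\le1$ and $k\ge3$, and set $\nu=k/(k+1+\alpha)$. The scores $(x_2+x_3,\,-x_2-x_3,\,x_4+x_5)$ are strictly correct on every point.

**Theorem 4 (no amplification is safe).** *For every $p\in(1/2,1)$ and $\delta\in(0,1)$, gradient flow on the cross-entropy loss of this task has spurious weights of norm $\Theta\big(t^{\nu/(2+\alpha\nu)}\big)$. For every $\sigma>1$,*
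$$\mathrm{err}_\sigma(t)\ge1-\delta\quad\text{for all sufficiently large }t.$$

Both conclusions reach the limit of what is possible. The error at $\sigma=1$ tends to zero on every task. The growth exponent approaches $1/2$ as $k\to\infty$ and $\alpha\to0$, while every three-class task has $\|W(t)\|^2\le2t\ln3$ by Lemma 1 below.

**Broader implications.** On a single finite dataset, convergence to the max-margin direction eventually removes these failures. However, they can last arbitrarily long. For rational $p$, draw a large sample of $(x_{\rm inv},y)$ and duplicate it with both spurious values in the ratio $p:q$. The empirical gradient converges uniformly on compact sets. By Grönwall's inequality, the resulting flow approaches ours on every bounded time interval.

Weight decay, one of the remedies NAN propose, does not repair the three-class example when its strength tends to zero (Appendix A.6). Their other remedy, exact rebalancing of the groups, does repair it, but requires group labels.

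## 6 Conclusions and future work

The transience of statistical skews depends on the loss. Under the logistic loss they can be permanent, and with a third class they can leave no robustness outside the training support. Our results concern linear classifiers and gradient flow. The exact two-class threshold for $1/2<p<3/4$ remains open.

## A Proofs

### A.1 Preliminaries and proof of Proposition 1

The first lemma is a standard estimate for convex gradient flows. See Brezis (1973), and Wu et al. (2025) for a discrete version without the gradient term.

**Lemma 1.** *For every $U$ and $t\ge0$, the point $W=W(t)$ satisfies*
$$\|W-U\|^2+2tL(W)+t^2\|\nabla L(W)\|^2\le\|U\|^2+2tL(U).$$

*Proof.* Equality holds at $t=0$. The derivative of the left side minus the right side is
$$2\big[L(W)-L(U)-\langle\nabla L,W-U\rangle\big]-2t^2\,\nabla L^\top(\nabla^2L)\nabla L,$$
which is nonpositive by convexity. ∎

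Taking $U$ to be a large multiple of a separator shows that $L(W(t))\to0$. More generally, if $\|U\|=O(R)$ and $L(U)=O(R^2/t)$, then
$$\|W\|=O(R),\qquad L(W)=O(R^2/t),\qquad\|\nabla L(W)\|=O(R/t).\tag{1}$$

**Lemma 2.** *Let $\Pr[\gamma\le x]=x^k$ on $(0,1]$. Suppose that $a\to\infty$, $b/a\to\infty$, $D=O(a)$ and $0\le\zeta(\gamma)\le O(1+b\gamma^2)$. Then*
$$\mathbb E\,\varphi\big(b\gamma+\zeta(\gamma)-D\big)=(a/b)^k\big[(D/a)_+^k+o(1)\big].$$

*Proof.* Pass to a subsequence on which $D/a\to D_0$, and substitute $\gamma=av/b$. After removing the factor $(a/b)^k$, the integrand converges almost everywhere to $kv^{k-1}\mathbf 1\{v<D_0\}$, because $\zeta/a\to0$ for fixed $v$. It is dominated by $kv^{k-1}\min\{1,e^{O(1)-v}\}$. ∎

*Proof of Proposition 1.* Let $\Lambda=\frac12\ln(p/q)$. By conditional independence,
$$L=\sum_{i\ne j}A_{ij}\,\chi_i(u_i-u_j),\qquad \chi_i(v)=pe^{\mp v}+qe^{\pm v},$$
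where $A_{ij}\ge0$ depends only on the invariant weights. Each $\chi_i$ increases on $[\Lambda,\infty)$ and decreases on $(-\infty,-\Lambda]$. Hence $\dot u_i=\sum_jJ_{ij}$, where $J_{ij}=-J_{ji}$ and $J_{ij}\le0$ whenever $u_i-u_j\ge\Lambda$.

Define
$$V=\max_{I\subseteq[K]}\Big(\sum_{i\in I}u_i-\frac\Lambda2|I|(K-|I|)\Big).$$
Let $I$ be a maximizer of size $n$. Comparing it with $I\setminus\{i\}$ and $I\cup\{j\}$ gives
$$u_i\ge\tfrac\Lambda2(K-2n+1)\quad(i\in I),\qquad u_j\le\tfrac\Lambda2(K-2n-1)\quad(j\notin I).$$
So $\sum_{i\in I}\dot u_i\le0$ for every maximizer, and $V\le V(0)=0$.

Since $\sum_iu_i=0$, singletons and their complements give $|u_i|\le(K-1)\Lambda/2$. A test shift therefore multiplies the loss of each point by at most $e^{(\sigma+1)(K-1)\Lambda}$. Thus $\mathrm{err}_\sigma\le e^{(\sigma+1)(K-1)\Lambda}L$. ∎

### A.2 Three facts about the tasks of Section 4

For a group of probability $\pi$, define its majority and minority *pulls* as
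$$\pi p\,\mathbb E\varphi(m+w)\qquad\text{and}\qquad\pi q\,\mathbb E\varphi(m-w),$$
with expectations taken within the group. Denote these by $A_\pm$ for the rule points, $H_\pm$ for the exceptions and $C_\pm$ for the bulk. Let $A,H,C$ be the respective sums. Then $b$ is increasing, and
$$\dot a=A-rH,\qquad\dot c=C,\qquad\dot w=(A_+-A_-)+(H_+-H_-)+(C_+-C_-).$$

First, along any sequence of times with $\|\nabla L\|=o(H)$, these equations give
$$A\sim rH,\qquad\frac{H_+-H_-}H=r\,\frac{A_--A_+}A+o(1)\le r+o(1).\tag{2}$$

Second, minority rule points with $\xi\le1/(1+b)$ have loss at least $\ell(a-w+1)$. So whenever $(1+b)L\to0$,
$$a-w\ge-\ln\big((1+b)L\big)-O(1).\tag{3}$$

Third, integrating $\dot c\le e^{w-c}$ gives
$$c(t)\le\max_{s\le t}w(s)+\ln(1+t).\tag{4}$$

### A.3 Proof of Theorem 1

Take $r=1-\sqrt{2q}\in(0,\rho)$ and $\Pr[\gamma\le x]=x^2$. The comparator $(a,b,c,w)=(\ln t,t^{1/4},\ln t,0)$ has loss $O(t^{-1/2}\ln^3t)$. By (1), the flow satisfies
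$$b\le t^{1/4+o(1)},\qquad L\le t^{-1/2+o(1)},\qquad\|\nabla L\|\le t^{-3/4+o(1)}.$$
By (3), $a-w\ge(\frac14-o(1))\ln t$. In particular, $a\to\infty$ and eventually $0\le w\le a$.

Minority exceptions with $\gamma\le ra/b$ are misclassified, so $\min\{1,ra/b\}^2=O(L)$. Hence $b=t^{1/4+o(1)}$ and $a=t^{o(1)}$. Lemma 2 gives
$$H_+=\frac{\delta p}2\frac{a^2}{b^2}\Big[\Big(r-\frac wa\Big)_+^2+o(1)\Big],\qquad H_-=\frac{\delta q}2\frac{a^2}{b^2}\Big[\Big(r+\frac wa\Big)^2+o(1)\Big].$$
Thus $H=t^{-1/2+o(1)}$, and (2) applies.

If $w/a\to0$ along a subsequence, then $(H_+-H_-)/H\to\rho>r$, contradicting (2). So $w\to\infty$. Rule points have $m\ge a\ge w$, which gives $A_+/A_-\le2(p/q)e^{-2w}\to0$. Now (2) yields $H_+/H_-\to(1+r)/(1-r)$. Therefore $w/a\to\theta\in(0,r)$, where
$$\frac{r-\theta}{r+\theta}=\sqrt{\frac{q(1+r)}{p(1-r)}}.$$

Next, $A\le e^{w-a}/b$ and $A\sim rH$ give $a-w\le(\frac14+o(1))\ln t$. Together with the lower bound on $a-w$, this shows
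$$w\sim\mu\ln t,\qquad\mu=\frac\theta{4(1-\theta)}.$$

Since $L\to0$, eventually $c\ge w$, and then $\dot c\asymp e^{w-c}$. Integrating gives $c\sim(1+\mu)\ln t$. Hence
$$\frac wc\to\omega_p=\frac\theta{4-3\theta}>0.$$
As $p\to1$, we have $r\to1$ and $q/(1-r)\to0$, so $\theta\to1$ and $\omega_p\to1$. ∎

### A.4 Proof of Theorem 2

**Proof of the lower bound.** Choose $r$ with $1/\sigma<r<\rho$. For $i\ge1$, let $\gamma=1/i!$ with probability proportional to $e^{-i^2}$. For large $j$, set
$$\eta=e^{-j^2},\qquad R=j^{3/2}j!,\qquad t_j=j\,(j!)^2/\eta .$$

Consider the comparator $(a,b,c,w)=(j^2,R,j^2,0)$. It has margin at least $j^2$ everywhere except on the exceptions with $\gamma\le1/j!$. Call these *deep*. They have probability $\Theta(\eta)$ and loss $O(j^2)$ each. The comparator therefore has loss $O(j^2\eta)=O(R^2/t_j)$. By (1), at time $t_j$,
$$b=O(j^{3/2}j!),\qquad L=O(j^2\eta),\qquad\|\nabla L\|=O\big(\eta\sqrt j/j!\big).$$
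By (3), $a-w\ge(1-o(1))j^2$.

Deep exceptions have $m\le-ra+b/j!<0$, so their pull is $\Theta(\eta)$ and (2) applies. The other exceptions have $\gamma\ge1/(j-1)!$, and every contribution to $\dot b$ is nonnegative. Their total pull is therefore at most $(j-1)!\,\dot b=o(\eta)$.

Suppose that $ra-w-b/j!\to+\infty$ along a subsequence. Then $\varphi(m\pm w)\to1$ uniformly on deep exceptions. This gives $(H_+-H_-)/H\to\rho$, contradicting (2). Hence $w\ge ra-o(j^2)$, and so
$$w(t_j)\ge\Big(\frac r{1-r}-o(1)\Big)j^2 .$$

Let $s_j$ maximize $w$ on $[0,t_j]$. Then $s_j\to\infty$. Since $\ln(1+t_j)\sim j^2$, inequality (4) gives
$$c(s_j)\le(1/r+o(1))\,w(s_j)<\sigma w(s_j).$$
The whole bulk therefore counts toward $\mathrm{err}_\sigma(s_j)$.

**Proof of the upper bound.** Let $\kappa=(1-r)/r\in(0,1]$ and $w'=(1-\kappa)w/2$. Compare $W$ with
$$U=\Big(\frac12w_{\rm inv},\ \frac{1-\kappa}2w_{\rm sp}\Big).$$
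Since $\|W-U\|\ge\|U\|$, Lemma 1 gives $L(W)\le L(U)$. We show that this is impossible when $w$ is too large.

Write $\Phi(m,w)=p\ell(m+w)+q\ell(m-w)$. Replacing $\ell(x)$ by $\max\{0,-x\}$ gives, for $w\ge0$,
$$P(m,w)=\max\{0,\ q(w-m),\ -m-\rho w\},\qquad P\le\Phi\le P+1 .$$
We have $q(w'-m/2)\le\frac12q(w-m)$, and
$$-\frac m2-\rho w'=\frac{\rho\kappa}{4pq}\,q(w-m)+\Big(\frac12-\frac{\rho\kappa}{4p}\Big)(-m-\rho w).$$
The two coefficients are nonnegative and sum to $\lambda=\frac12+\frac{\rho\kappa}{4q}$. The condition $r>\rho$ says exactly that $\lambda<1$. Therefore
$$P(m/2,w')\le\lambda P(m,w)\quad\text{for all }m.$$

Set $D=2/(q(1-\lambda))$ and $\theta=q/(1+e^D)$. There are two cases.

- If $m\le w-D$, then $\Phi(m,w)\ge2/(1-\lambda)$. So
$$\Phi(m/2,w')\le\lambda\Phi(m,w)+1\le\tfrac{1+\lambda}2\Phi(m,w).$$
- If $m>w-D$, then $\Phi(m,w)\ge q\varphi(m-w)\ge\theta e^{w-m}$. By the AM–GM inequality,
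$$\Phi(m/2,w')\le e^{(w-m)/2}e^{-\kappa w/2}\le\tfrac12\Phi(m,w)+\frac{e^{-\kappa w}}{2\theta}.$$

Taking expectations gives
$$L\le L(U)\le\frac{1+\lambda}2L+\frac{e^{-\kappa w}}{2\theta},\qquad\text{so}\qquad e^{\kappa w}\le\frac1{\theta(1-\lambda)L}.$$
This is the bound on $w$.

Finally, $L\ge q\,\ell((\sigma-1)w)\,\mathrm{err}_\sigma$. Hence
$$\mathrm{err}_\sigma\le\frac2q\,e^{(\sigma-1)w}L=O\big(L^{1-(\sigma-1)/\kappa}\big),$$
and the exponent equals $(1-\sigma r)/(1-r)$. ∎

### A.5 Proof of Theorem 3

Let $B^2=1/(2\rho)$, and let $z=yx_{\rm inv}$ take the values
$$z_1=(2,1),\qquad z_2=(1,0),\qquad z_3=(1,-5)$$
with probabilities $1-e^{-3n}-e^{-6n}$, $e^{-3n}$ and $e^{-6n}$. The vector $(1,0)$ separates this task. We let $n\to\infty$, with constants depending only on $p$.

Let $F_{i,\pm}$ be the pulls of $z_i$, let $F_i$ be their sum, and let $v_i=\int_0^tF_i$. Then $w_{\rm inv}=\sum_iv_iz_i$, so the invariant margins are
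$$m_1=5v_1+2v_2-3v_3,\qquad m_2=2v_1+v_2+v_3,\qquad m_3=-3v_1+v_2+26v_3 .$$
Since $w\ge0$, we have $F_{i,+}-F_{i,-}\le\rho F_i$. Thus
$$\dot w=B^2\sum_i(F_{i,+}-F_{i,-})\le\tfrac12\sum_iF_i.\tag{5}$$

**Up to time $T=e^{6n}$.** Here $v_3\le1$, so $m_1,m_2\ge-3$. A point with $m\ge-3$ pushes $w$ down once $e^w\ge p(1+e^3)/q$. The third point contributes at most $B^2$ to $w$ in total. Hence $w=O(1)$, and
$$\dot v_1\asymp e^{-5v_1-2v_2},\qquad\dot v_2\asymp e^{-3n-2v_1-v_2}.$$
Dividing and integrating gives $e^{3v_1}-1\asymp e^{3n}(1-e^{-v_2})$. So $v_1\le n+O(1)$ throughout, and $v_1=n+O(1)$ once $v_2\ge1$.

It follows that $\frac d{dt}e^{v_2}$ is always $\Omega(e^{-5n})$, and is $\Theta(e^{-5n})$ once $v_2\ge1$. At time $T$ we therefore have $v_1,v_2=n+O(1)$, and
$$(m_1,m_2,m_3)=(7n,3n,-2n)+O(1).$$

**From $T$ to $(1+n/14)T$.** Write $\Delta$ for the change since time $T$. Then $\Delta v_3\le n/14$.

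By (5), $\frac d{dt}(m_1-w)\ge-3.5F_3$. Hence $m_1-w\ge6.75n-O(1)$. Since $F_1\le e^{w-m_1}$, we get $\Delta v_1=o(1)$.

Also by (5), $\frac d{dt}(m_2-w)\ge F_2/2$. Hence $F_2=O(e^{-6n-\Delta v_2/2})$, which gives $\Delta v_2=O(\ln n)$.

Throughout this interval, therefore,
$$m_3+w\le-2n+\frac{26.5}{14}n+O(\ln n)\to-\infty .$$
So $F_{3,+}\sim pe^{-6n}$ and $F_{3,-}\sim qe^{-6n}$ uniformly. At the end of the interval,
$$w\sim\frac n{28},\qquad m_1\sim7n-\frac{3n}{14},\qquad\frac{m_1}w\to190 .$$
The loss there is at most $e^{w-m_1}+O(ne^{-3n})\to0$, while $\mathrm{err}_\sigma\to1$ for every $\sigma>190$. ∎

### A.6 Proof of Theorem 4

**Reduction.** The task is unchanged if we swap the twins and negate $x_1,x_2,x_3$. The flow inherits this symmetry, and the rows of $W$ sum to zero. Up to a common shift, the three scores are therefore $(h,-h,g)$, where
$$h=ax_1+a'x_2+cx_3,\qquad g=c'x_4+bx_5+\beta+wx_{\rm sp}.$$
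In these coordinates, $\|W\|^2=2\|h\|^2+\frac23\|g\|^2$. Each coefficient of $h$ moves at $-\frac12$ times its partial derivative, and each coefficient of $g$ at $-\frac32$ times its partial derivative.

Let $\psi(h)=\ln(2\cosh h)$, so that $|h|\le\psi(h)\le|h|+\ln2$. The loss of a point is
$$\ell(2\tau h)+\ell(\psi(h)-g)\ \text{ for a twin},\qquad\ell(g-\psi(h))\ \text{ for class 3}.$$
The twin loss decreases in $\tau h$ and increases in $g$. Consequently $a'$, $b$ and $c$ are increasing.

**Step 1: sizes of the weights.** Define $R$ by $t=R^{2+\alpha\nu}$. Note that $\frac12<\nu<1$ and $k(1-\nu)=\nu(1+\alpha)$.

Use the comparator $a=R^\nu$, $a'=c=c'=b=R$, $\beta=w=0$. Its losses on the four groups are, in order,
$$O(e^{-R}),\qquad O(R^{-\alpha\nu}),\qquad O(R^{-k/2}),\qquad O(R^{\nu(k+1)-k}).$$
Each is $O(R^{-\alpha\nu})=O(R^2/t)$. By (1),
$$\|W\|=O(R),\qquad L=O(R^{-\alpha\nu}),\qquad\|\nabla L\|=O(R^{-1-\alpha\nu}).\tag{6}$$

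Rule points with $\xi\le\min\{1/\max(a,1),R^{-1/2}\}$ have $\tau h\le O(1)$, so their loss is $\Omega(1)$. By (6), this minimum is $O(R^{-\nu})$. Since $\nu>\frac12$, we get $a=\Omega(R^\nu)$.

Let $s=1$ on the majority and $s=-1$ on the minority. The losses of the class-3 exceptions and the twin exceptions contain, respectively, the terms
$$\ell\big(b\gamma-[\psi(a)-\beta-sw]\big),\qquad\ell\big(b\gamma+\psi(a'\gamma^2)-[\beta-sw]\big).\tag{7}$$
The largest of the four bracketed quantities is
$$M=\tfrac12\psi(a)+\big|\beta-\tfrac12\psi(a)\big|+|w|.$$
Thus $M=\Omega(R^\nu)$, $M=O(R)$, and $a,|\beta|,|w|=O(M)$.

In the subgroup attaining $M$, the loss is at least $M/4$ whenever $\gamma$ is below a small constant times $\min\{M/b,\sqrt{M/R}\}$. By (6),
$$\min\{M/b,\sqrt{M/R}\}=O\big((L/M)^{1/k}\big)=O(R^{\nu-1}).$$
The second entry is $\Omega(R^{(\nu-1)/2})$, which is too large. Hence $M/b=O(R^{\nu-1})$. Since $b=O(R)$, we conclude that
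$$a\asymp R^\nu,\qquad b\asymp R,\qquad|\beta|+|w|=O(a).$$

**Step 2: the spurious weight.** Let $F=(a/b)^k\asymp R^{-\nu-\alpha\nu}$. By (6), every partial derivative of $L$ is $o(F)$.

The rule points contribute at most $|\partial_{c'}L|$ in absolute value to each of $\partial_\beta L$ and $\partial_wL$. The bulk contributes at most $|\partial_cL|/\tanh c$. Both bounds are $o(F)$. So the contributions of the terms (7) must cancel up to $o(F)$.

Take any sequence of times along which $\beta/a\to\beta_0$ and $w/a\to w_0$. Define
$$G_\pm(x)=p(x-w_0)_+^k\pm q(x+w_0)_+^k .$$
By Lemma 2, the two cancellations say that
$$G_+(1-\beta_0)=G_+(\beta_0),\qquad G_-(1-\beta_0)+G_-(\beta_0)=0 .$$
The function $G_+$ is nondecreasing, and strictly increasing on $(0,\infty)$. Hence $\beta_0=\frac12$ and $G_-(\frac12)=0$. These equations have a unique solution, so
$$\frac\beta a\to\frac12,\qquad\frac wa\to\frac12\tanh\Big(\frac1{2k}\ln\frac pq\Big)>0.\tag{8}$$
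In particular, $w\asymp R^\nu=t^{\nu/(2+\alpha\nu)}$.

**Step 3: the bulk margin.** The term $\ell(\psi(h)-g)$ of the rule points contributes at most $|\partial_{c'}L|=o(F)$ to $\partial_aL$. So $\partial_aL=o(F)$ becomes
$$\mathbb E\big[2\xi\,\varphi(2a\xi+2a'\xi^2)\big]\sim G_+(\tfrac12)\,F .$$
Substitute $\xi=v/a$ and use $0\le a'/a^2\to0$. By dominated convergence, the left side is asymptotic to a positive constant times $a^{-1-\alpha}$. Therefore $a/b^\nu$ converges to a positive constant.

Since $b$ increases to infinity, (8) now gives
$$\max_{t'\le t}\big(\beta(t')+|w(t')|\big)=\beta(t)+w(t)+o(w(t)).$$
Only the bulk acts on $c$, and $\dot c\le e^{-2c}+e^{-c+\beta+|w|}$. Integrating,
$$c\le\max_{t'\le t}\big(\beta(t')+|w(t')|\big)+\ln(1+2t)=\beta+(1+o(1))\,w .$$

Fix $\sigma>1$ and set $x_{\rm sp}=\sigma$ at test time. A bulk point has score $c$ for its own class and $\beta+\sigma w$ for class 3. For all large $t$ the latter is larger, so $\mathrm{err}_\sigma(t)\ge1-\delta$. ∎

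**Remark (weight decay).** Let $W$ instead minimize $L(W)+\|W\|^2/(2t)$. It has the same symmetry, and it satisfies (1) by optimality and $\nabla L=-W/t$. Stationarity gives $a',b>0$, and $L\to0$ gives $c\to\infty$. So Steps 1 and 2 apply unchanged. Stationarity in $c$ gives $c/t\le e^{-2c}+e^{-c+\beta+|w|}$, and hence $c\le\beta+w+O(\ln t)$. Theorem 4 therefore also holds along this regularization path.
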